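# The Self-Tuned Dantzig Estimator beyond Square-Root Sparsity under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Self-Tuned Dantzig estimator and the Dantzig selector make the residuals nearly uncorrelated with the regressors in the sample. We show that they also do so in the population, at the rate $\sqrt{\log p/n}$, for sparsity up to a small multiple of $n/\log p$. The usual argument stops at sparsity $\sqrt{n/\log p}$. We assume Gaussian regressors with a well-conditioned covariance matrix. The errors need no moments. They may depend on a bounded number of linear combinations of the regressors, with which they must be nearly uncorrelated in the sample. The bounds hold for all solutions, simultaneously over a range of tuning parameters. If the columns of the precision matrix are bounded in $\ell_1$ norm, they give the sup-norm rate $\sqrt{\log p/n}$. If, in addition, the errors are independent of the regressors and the precision matrix is known or well estimated, the debiased estimators are asymptotically normal for sparsity $o(n/\log^2p)$, without sample splitting.

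## 1. Introduction

We study the linear regression model
$$
y_i=x_i^T\beta^*+u_i,\qquad i=1,\dots,n,
$$
with $p>n$ random regressors and a vector $\beta^*$ that has at most $s$ non-zero components. Two estimators of $\beta^*$ defined by linear programs are the Dantzig selector of Candès and Tao (2007) and the Self-Tuned Dantzig estimator of Gautier and Tsybakov (2013). The second does not use the noise level. A criterion of the same form appears in Juditsky and Nemirovski (2011).

Let $\Delta=\widehat\beta-\beta^*$, let $\Psi$ and $\Sigma$ be the sample and population covariance matrices of the regressors, and let $\sigma_n$ be the root mean square of the errors. Both estimators keep the sample covariances between regressors and residuals small, so that $|\Psi\Delta|_\infty\lesssim\sigma_n\sqrt{\log p/n}$. We ask whether this property generalizes to a new observation, that is, whether
$$
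|\Sigma\Delta|_\infty\lesssim\sigma_n\sqrt{\log p/n}. \tag{1}
$$
If it does, the coordinatewise error is governed by $\Sigma$, and not by the random sensitivities of $\Psi$ used by Gautier and Tsybakov (2011, 2013). The standard estimate
$$
|(\Psi-\Sigma)\Delta|_\infty\le\max_{j,k}|\Psi_{jk}-\Sigma_{jk}|\,|\Delta|_1\lesssim\sigma_n\frac{s\log p}{n} \tag{2}
$$
gives (1) only for $s\lesssim\sqrt{n/\log p}$.

A square-root restriction runs through the coordinatewise theory of these estimators. The sup-norm bounds of Lounici (2008) and Ye and Zhang (2010) rely on coherence and on cone invertibility factors. For Gaussian designs they yield the rate $\sqrt{\log p/n}$ only if $s\lesssim\sqrt n$. Juditsky and Nemirovski (2026) compute bounds for a given design, again by maximizing over a set of possible errors. Gai, Zhu and Lin (2013) prove selection consistency under an irrepresentable condition. Inference based on Dantzig-type estimators, as in Neykov, Ning, Liu and Liu (2018), assumes $s\log p=o(\sqrt n)$. No worst-case argument can remove the restriction: Chen, Li, Tian and Zhu (2026) show that every method needs $n\gtrsim s^2$ for sup-norm recovery when signal and noise may be chosen after the design. For signal and noise independent of an i.i.d. design, they give a multi-stage method that works with $n\gtrsim s\log p$.

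For the Lasso with Gaussian design and Gaussian errors, the restriction was removed by Javanmard and Montanari (2018) and by Bellec and Zhang (2022). These proofs use the stability that the quadratic loss gives to the Lasso. A linear program has no such curvature, and its solution can jump between vertices when the design changes slightly. We know of no corresponding result for either linear program.

In this paper we prove (1) for $s$ up to a small multiple of $n/\log p$. We assume that the design is Gaussian and well conditioned, and that the errors satisfy the weak conditions of Section 2. For suitable tuning, we show that the factor $s$ in (2) can be replaced by $\sqrt s$. This is the order one would obtain if $\widehat\beta$ were independent of the design, and it cannot be improved in general. It is also the order obtained for the Lasso by Javanmard and Montanari (2018). Here it holds without Gaussian errors, and uniformly over a range of tuning parameters.

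The proof uses no stability of the solution. We perturb the program at random and write down the joint density of the data and the primal-dual solution. This change of variables is a form of the Kac–Rice formula (Azaïs and Wschebor (2009)). It has been used in differential privacy (Chaudhuri, Monteleoni and Sarwate (2011)) and in selective inference (Tian Harris et al. (2016)), and conditioning on an optimal basis is familiar from Spielman and Teng (2004). Our contribution is to find two rank-one changes of the design that leave the primal solution fixed. Along each of them the Jacobian is the square of a quadratic polynomial, so it cannot destroy Gaussian tails. This gives two approximate linear equations, which determine a coordinate of $(\Psi-\Sigma)\Delta$ together with its analog for the dual solution.

## 2. Notation and Assumptions

Let $Y$ and $U$ be the vectors of responses and errors. Let $X$ be the $n\times p$ design matrix, with columns $X_j$, and set
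$$
\Psi=\frac1nX^TX,\qquad\sigma_n=\frac{|U|_2}{\sqrt n},\qquad r=\sqrt{\frac{\log p}{n}}.
$$
We write $e_j$ for the canonical basis vectors, $J(f)$ for the support of a vector $f$, $f_S$ for its restriction to a set $S$, and $\|\cdot\|$ for the operator norm. We put $|f|_\Sigma=(f^T\Sigma f)^{1/2}$ and $\Omega=\Sigma^{-1}$. For $i\ge0$, the vector $\beta^{(i)}$ is obtained from $\beta^*$ by setting to zero its $i$ components that are largest in absolute value.

**Assumption 1.** We have $p>n$, and the $x_i$ are i.i.d. $N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/K,K]$.

**Assumption 2.** Almost surely $U\ne0$. For some $q\ge0$ there is a deterministic $p\times q$ matrix $B$, with $B^T\Sigma B$ equal to the identity, such that $U$ and $X$ are conditionally independent given $XB$.

The matrix $B$ need not be known. For a constant $A\ge1$, define the event
$$
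\mathcal E=\Big\{|B^TX^TU|_\infty\le A|U|_2\sqrt{\log p}\Big\}.
$$
The case $q=0$ is that of an arbitrary error vector independent of $X$, and then $\mathbb P(\mathcal E)=1$.

Throughout, $s\ge1$ and $m$ are numbers such that
$$
|J(\beta^*)|\le s,\qquad 32K(A+1)s\le m\le c_0\,\frac{n}{\log p}, \tag{3}
$$
and we set $\delta=r\sqrt m$. Constants denoted by $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $(K,q,A)$. They do not depend on $c_0$, which is chosen last and is small enough in terms of $(K,q,A)$. Thus $r$ and $\delta\le\sqrt{c_0}$ are as small, and $n$ is as large, as we need.

## 3. The Estimators

For $\tau\ge0$, set
$$
L(\beta)=\Big|\frac1nX^T(Y-X\beta)\Big|_\infty,\qquad F_\tau(\beta)=|\beta|_1+\tau L(\beta).
$$
With the identity as normalizing matrix, the Self-Tuned Dantzig estimator minimizes $|\beta|_1+c\sigma$ over the pairs $(\beta,\sigma)$ such that $L(\beta)\le\sigma r$. Eliminating $\sigma$ shows that it minimizes $F_\tau$ with $\tau=c/r$, so only this ratio matters. The Dantzig selector at level $\lambda$ minimizes $|\beta|_1$ subject to $L(\beta)\le\lambda$.

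**Definition 3.1.** Let $\widehat{\mathcal B}$ be the set of all vectors $\widehat\beta$ that are either

(a) a Self-Tuned Dantzig estimator for some $\tau$ with $32Ks\le\tau\le m$, or

(b) a Dantzig selector for some $\lambda>0$ with $(1+1/A)L(\beta^*)\le\lambda\le A\sigma_nr$.

Our bounds are uniform over $\widehat{\mathcal B}$. Within these ranges, the tuning parameter and the solution may therefore be selected from the data in any way.

## 4. Sensitivity Characteristics

We first collect some standard properties of the design. Call a pair $(X,V)\in\mathbb R^{n\times p}\times\mathbb R^n$ *regular* if, for some constant $C$:

- **(R1)** $|f^T(\Psi-\Sigma)f'|\le Cr\sqrt t\,|f|_2|f'|_2$ for all integers $1\le t\le r^{-2}$ and all $t$-sparse $f,f'$;
- **(R2)** $|(\Psi-\Sigma)\beta^{(i)}|_\infty\le Cr|\beta^{(i)}|_2$ for all $i\ge0$;
- **(R3)** $|X^TV/n|_\infty\le Cr$ and $\sqrt n/2\le|V|_2\le2\sqrt n$.

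Let $\mathcal G$ be the event on which $\mathcal E$ holds, $(X,U/\sigma_n)$ is regular, and $\|B^T(\Psi-\Sigma)B\|\le Cr$.

**Lemma 4.1.** *Under Assumptions 1 and 2 and (3), $\mathbb P(\mathcal G)\ge\mathbb P(\mathcal E)-1/(2p)$ if $C$ is large enough.*

**Proof.** With probability at least $1-2e^{-x^2/2}$, the singular values of an $n\times l$ standard Gaussian matrix, $l\le n$, are within $\sqrt l+x$ of $\sqrt n$ (Davidson and Szarek (2001)). Apply this to $X$ restricted to each coordinate subspace of dimension at most $2t$, with $x^2\asymp t\log p$. The union bound gives (R1). Applying it with $x^2\asymp\log p$ to the spans of $\{e_j,\beta^{(i)}\}$ and to the range of $B$ gives (R2) and the bound involving $B$.

Finally, $X_j=XBf+Z$, where $|f|_2\le1$ and $Z$ is independent of $U$ with i.i.d. centered Gaussian entries of variance at most one. On $\mathcal E$, a Gaussian tail bound for $Z^TU/|U|_2$ gives (R3). $\square$

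Split a vector $f$ into blocks of $t$ coordinates, in decreasing order of magnitude. The $\ell_2$ norms of the blocks sum to at most $|f|_2+|f|_1/\sqrt t$. Taking $t$ to be a small multiple of $r^{-2}$ in (R1), we get
$$
\frac{|f|_2^2}{2K}-Cr^2|f|_1^2\le f^T\Psi f\le2K|f|_2^2+Cr^2|f|_1^2,\qquad f\in\mathbb R^p. \tag{4}
$$

For a matrix $\Phi$, a set $J$ and $\gamma\ge0$, the $\ell_\infty$ sensitivity of Gautier and Tsybakov (2011) is
$$
\kappa_{\infty,J}(\Phi)=\inf\big\{|\Phi f|_\infty:\ |f_{J^c}|_1\le(1+\gamma)|f_J|_1,\ |f|_\infty=1\big\}.
$$
The next proposition shows that the sample sensitivity is of smaller order than the population one when $s\gg\sqrt n$. It is a version of the phenomenon behind the lower bound of Chen, Li, Tian and Zhu (2026), and it is not used in the later proofs.

**Proposition 4.2.** *Let Assumption 1 hold with $\Sigma$ equal to the identity. Let $J$ be a fixed set of size $s$, with $\sqrt n\le s\le c_0n/\log p$. Then $\kappa_{\infty,J}(\Sigma)=1$, whereas $\kappa_{\infty,J}(\Psi)\lesssim\sqrt n/s$ with probability at least $1-1/p$.*

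**Proof.** Fix $j\in J$. Put $f_k=\operatorname{sign}(\Psi_{kj})$ for $k\in J\setminus\{j\}$, and $f_k=0$ otherwise. Property (R1) fails with probability at most $1/(2p)$. Outside further events of total probability at most $1/(2p)$, the following two bounds hold.

First, given $X_j$, the $\Psi_{kj}$, $k\ne j$, are i.i.d. $N(0,\Psi_{jj}/n)$. Since $\log p\le c_0s$, we get $(\Psi f)_j\gtrsim s/\sqrt n$. Second, for $k\ne j$ the column $X_k$ is independent of $X(f-f_ke_k)$, whose norm is $O(\sqrt{ns})$ by (R1). Hence $|(\Psi f)_k|\lesssim1+r\sqrt s\lesssim1$.

Let $t=\Psi_{jj}/(\Psi f)_j\lesssim\sqrt n/s$ and $f'=e_j-tf$. Then $f'$ is supported on $J$, $|f'|_\infty\ge1$ and $(\Psi f')_j=0$. The other coordinates of $\Psi f'$ are $O(r+t)=O(\sqrt n/s)$. $\square$

In contrast, the $\ell_1$ and $\ell_2$ errors can be bounded by the usual arguments, cf. Bickel, Ritov and Tsybakov (2009).

**Lemma 4.3.** *Let $(X,V)$ be regular.*

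*(i) Suppose that $\Delta=\beta-\beta^*$ satisfies*
$$
|\beta|_1\le|\beta^*|_1+\tfrac12|\Delta|_1+O(mr)\quad\text{and}\quad|\Psi\Delta|_\infty\lesssim r+r^2|\Delta|_1.
$$
*Then $|\Delta|_1\lesssim mr$ and $|\Delta|_2\lesssim\delta$.*

*(ii) Suppose that $U=V$ and $\sigma_n=1$. Then every $\widehat\beta\in\widehat{\mathcal B}$ minimizes $F_\tau$ for some $\tau\in[0,m]$, and satisfies $L(\widehat\beta)\lesssim r$ and $|\widehat\beta-\beta^*|_1\lesssim mr$.*

**Proof.** (i) Let $J=J(\beta^*)$ and $x=r|\Delta|_1$. Since $|\beta|_1-|\beta^*|_1\ge|\Delta|_1-2|\Delta_J|_1$, we have $x\lesssim\delta|\Delta|_2+\delta^2$. By (4), $|\Delta|_2^2\lesssim x+x^2$. Hence $x\lesssim\delta(\sqrt x+x)+\delta^2$. This gives $x\lesssim\delta^2$, and both claims follow.

(ii) If $|\beta|_1\le|\beta^*|_1$, then $|\Delta|_1^2\le4s|\Delta|_2^2$, and (4) gives $\Delta^T\Psi\Delta\ge|\Delta|_1^2/(16Ks)$. Thus $|\Delta|_1\le16Ks|\Psi\Delta|_\infty$ in this case. Consequently, for every $\beta$,
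$$
|\beta^*|_1-|\beta|_1\le16Ks\,\big(L(\beta)+L(\beta^*)\big). \tag{5}
$$
In case (a), (5) and $F_\tau(\widehat\beta)\le F_\tau(\beta^*)$ yield $L(\widehat\beta)\le3L(\beta^*)\lesssim r$.

In case (b), $L(\widehat\beta)\le Ar$. Let $\tau$ be a Lagrange multiplier of the constraint. Then $\widehat\beta$ minimizes $F_\tau$ and $\tau L(\widehat\beta)=\tau\lambda$. By (5),
$$
\frac{\tau\lambda}{A+1}\le\tau\big(\lambda-L(\beta^*)\big)\le|\beta^*|_1-|\widehat\beta|_1\le32Ks\lambda,
$$
so that $\tau\le m$.

In both cases $|\widehat\beta|_1\le F_\tau(\beta^*)\le|\beta^*|_1+O(mr)$, and part (i) applies. $\square$

## 5. A Randomly Perturbed Program

In this section we fix $\beta^*$ and an index $j$, and we set $d=\Sigma e_j$. Given $(X,V)$ and a parameter $\pi=(\xi,\zeta,\mu,\theta)\in\mathbb R^p\times\mathbb R^p\times\mathbb R\times\mathbb R$, write $\Delta=\beta-\beta^*$ and $R=V-X\Delta$. Consider the convex program
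$$
\min_{\beta,\lambda}\Big\{|\beta|_1+\xi^T\Delta-\theta e_j^T(\Psi-\Sigma)\Delta+\mu\lambda+\frac{\lambda^2}{2}\ :\ \Big|\frac1nX^TR+\zeta\Big|_\infty\le\lambda\Big\}. \tag{6}
$$

Let $\varepsilon=p^{-10}$. Let $\mathcal P$ be the set of $\pi$ such that:

- the components of $\xi$ and $\zeta$ along $d$ have Euclidean norm at most $p^2$;
- their components orthogonal to $d$ have Euclidean norm at most $\varepsilon$;
- $|\mu|\le p^2$ and $|\theta|\le1$.

We denote by $\mathbb Q$ the law under which $X$ is as in Assumption 1, $V$ is standard Gaussian, $\pi$ is uniform on $\mathcal P$, and the three are independent.

Since $p>n$, almost surely $\zeta$ is not in the range of $X^T$, so every feasible $\lambda$ is positive. Then $(\beta,\lambda)$ solves (6) if and only if there are $g\in\partial|\beta|_1$ and $v,w\in\mathbb R^p$, with $|v|_\infty\le\lambda$ and $w^Tv=\lambda|w|_1$, such that
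$$
\xi=\frac1nX^T\nu-g-\theta d,\qquad\zeta=v-\frac1nX^TR,\qquad\mu=|w|_1-\lambda. \tag{7}
$$
Here and below,
$$
\omega=w+\theta e_j,\qquad\nu=X\omega.
$$
We call $(\beta,g,w,v,\lambda)$ a *primal-dual solution*. It may fail to exist, and events that refer to it are understood to include its existence.

A *cell* is specified by the supports $S=J(\beta)$ and $I=J(w)$ and by the signs of $\beta_S$ and $w_I$. In a cell,
$$
g_S=\operatorname{sign}\beta_S,\qquad v_I=\lambda\operatorname{sign}w_I,\qquad|g_{S^c}|_\infty<1,\qquad|v_{I^c}|_\infty<\lambda.
$$
Thus a cell is an open polyhedron in $\mathbb R^{2p+1}$, with coordinates $(\beta_S,g_{S^c},w_I,v_{I^c},\lambda)$. With $\chi=\operatorname{sign}w_I$, define
$$
Q(X)=\begin{cases}\det\Psi_{IS}&\text{if }|I|=|S|,\\ \det[\Psi_{IS},\chi]&\text{if }|I|=|S|+1,\\ 0&\text{otherwise,}\end{cases}
$$
where an empty determinant equals one.

**Lemma 5.1.** *Almost surely under $\mathbb Q$, there is at most one primal-dual solution, and it lies in a cell with $Q(X)\ne0$. On each cell, the joint density of $(X,V,\theta)$ and the coordinates of the solution is*
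$$
\varphi_\Sigma(X)\,\varphi(V)\,Q(X)^2\,\frac{\mathbf 1\{\pi\in\mathcal P\}}{\operatorname{vol}\mathcal P}, \tag{8}
$$
*where $\varphi_\Sigma$ and $\varphi$ are the densities of $X$ and $V$, and $(\xi,\zeta,\mu)$ is given by (7). Moreover, for any unit vector $z\in\mathbb R^n$ and any $f\in\mathbb R^p$, the function $t\mapsto Q(X+tzf^T)$ is a polynomial of degree at most two.*

**Proof.** Fix $(X,V,\theta)$. On a cell, (7) is an affine map from the coordinates to $(\xi,\zeta,\mu)$. The variables $g_{S^c}$ and $v_{I^c}$ enter only $\xi_{S^c}$ and $\zeta_{I^c}$, with coefficients $-1$ and $1$. Up to sign, the Jacobian is therefore that of $(\beta_S,\lambda,w_I)\mapsto(\xi_S,\mu,\zeta_I)$, namely
$$
\det\begin{pmatrix}0&0&\Psi_{SI}\\0&-1&\chi^T\\\Psi_{IS}&\chi&0\end{pmatrix}.
$$
Expand it linearly in the entry $-1$. This gives two determinants of the form $\det\left(\begin{smallmatrix}0&P^T\\P&0\end{smallmatrix}\right)$, with $P=[\Psi_{IS},\chi]$ and $P=\Psi_{IS}$. Such a determinant equals $\pm(\det P)^2$ if $P$ is square, and zero otherwise. So the absolute Jacobian is $Q(X)^2$.

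The boundaries of the cells, and the cells with $Q(X)=0$, are mapped to null sets. Hence, for almost every $(\xi,\zeta,\mu)$, all primal-dual solutions lie in cells with $Q(X)\ne0$, and each such cell contains at most one. The primal-dual solutions of a convex program form a convex set. Being finite, this set has at most one element. Formula (8) follows by a change of variables.

Finally, the Gram matrix of $X+tzf^T$ equals
$$
X^TX-X^Tzz^TX+(X^Tz+tf)(X^Tz+tf)^T.
$$
The last claim follows from the identity $\det(P+xy^T)=\det P+y^T\operatorname{adj}(P)x$. $\square$

We now introduce two statistics. Let $z$ be the projection of $X\Delta$ onto the orthogonal complement of $\operatorname{span}(R,\nu)$. Let $\Pi$ be the projection onto $\operatorname{span}(\Delta,\omega)$ that is orthogonal for the scalar product defined by $\Sigma$. Put
$$
h=e_j-\Pi e_j,\qquad a=(\Sigma\Delta)_j,\qquad b=(\Sigma\omega)_j,
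$$
and define, with $0/0=0$,
$$
N_1=\frac{z^TXh}{|z|_2},\qquad N_2=\frac{X_j^T\nu+aV^T\nu-(n-2-|I|)\,b}{|\nu|_2}.
$$

**Lemma 5.2.** *For all $t>0$, $\mathbb Q(|N_1|>t)\lesssim e^{-t^2/4}$.*

**Proof.** In (8), fix the cell, its coordinates, $\theta$ and $V$, and integrate over $X$. The vectors $\Delta$, $\omega$ and $h$ are now fixed. We may assume that $h\ne0$. Note that $|h|_\Sigma\le1$, and put $\bar h=h/|h|_\Sigma$.

Under $\varphi_\Sigma$, the vector $X\bar h$ is standard Gaussian and independent of $X-X\bar h(\Sigma\bar h)^T$. Since $\bar h^T\Sigma\Delta=\bar h^T\Sigma\omega=0$, this matrix determines $X\Delta$, $R$, $\nu$ and $z$. Condition on it. If $z=0$, then $N_1=0$. Otherwise put $\bar z=z/|z|_2$ and write
$$
X=X_0+N\,\bar z\,(\Sigma\bar h)^T,\qquad N=\bar z^TX\bar h.
$$
The variable $N$ is standard Gaussian and independent of $X_0$, and $|N_1|\le|N|$.

Since $\bar z$ is orthogonal to $R$ and $\nu$, the vectors $X^TR$ and $X^T\nu$ do not depend on $N$. By (7), neither does the indicator in (8). By Lemma 5.1, $Q(X)=P(N)$ for a polynomial $P$ of degree at most two, whose coefficients do not depend on $N$. All norms on the space of such polynomials are equivalent, so
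$$
\mathbb E\big[P(N)^2\mathbf 1\{|N|>t\}\big]\le\big(\mathbb EP(N)^4\big)^{1/2}e^{-t^2/4}\lesssim e^{-t^2/4}\,\mathbb EP(N)^2.
$$
It remains to integrate over the other variables and sum over the cells. The total mass of (8) is at most one. $\square$

Let $\mathcal R$ be the event on which
$$
\nu\ne0,\qquad|a|\le1,\qquad\sqrt n\,|b|\le2|\nu|_2,\qquad|I|\le n-2,\qquad|\theta|\le\tfrac12,
$$
and $|\nu|_2$, $|R|_2$, $|\xi|_2$, $|\zeta|_2$, $|w|_1$ and $\lambda$ are all at most $n$.

**Lemma 5.3.** *For $0<t_0\le\sqrt n/12$, $\ \mathbb Q(\mathcal R\cap\{|N_2|>16t_0\})\le114\,e^{-3t_0^2}$.*

**Proof.** Fix a cell and a number $t$ with $|t|\le\sqrt n/4$. Put $\bar\nu=\nu/|\nu|_2$ and $\rho=1+tb/|\nu|_2$. On $\mathcal R$ we have $1/2\le\rho\le3/2$. Consider the map
$$
X'=X+t\bar\nu d^T,\qquad V'=V+ta\bar\nu,\qquad(w',\theta')=(w,\theta)/\rho,
$$
with $\beta,g,v,\lambda$ unchanged. It preserves the cell. Since $d^T\omega=b$ and $d^T\Delta=a$, it also preserves $\nu$ and $R$. It is injective on $\{\nu\ne0,\ \rho>0\}$, because the same map with $-t$ inverts it. By (7),
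$$
\xi'=\xi+\Big(\frac{t|\nu|_2}{n}+\theta-\theta'\Big)d,\qquad\zeta'=\zeta-\frac{t\,\bar\nu^TR}{n}\,d,\qquad\mu'=\frac{|w|_1}{\rho}-\lambda.
$$
Only the components of $\xi$ and $\zeta$ along $d$ have moved, and $|d|_2\le\sqrt K$. On $\mathcal R$, therefore, $\pi\in\mathcal P$ implies $\pi'\in\mathcal P$.

We compute the Jacobian in three steps.

1. The translation of $V$ has Jacobian one.
2. For fixed $\omega$, the derivative of $X\mapsto X'$ is $H\mapsto H+t(H\omega-\bar\nu\bar\nu^TH\omega)d^T/|\nu|_2$. Its determinant is $\rho^{n-1}$.
3. For fixed $X'$, the vector $(w_I,\theta)$ is multiplied by $1/\rho=1-t\,d^T\omega/|X'\omega|_2$. This factor is homogeneous of degree zero in $(w_I,\theta)$, so the Jacobian of this step is $\rho^{-|I|-1}$.

The Jacobian of the map is thus $\rho^{n-2-|I|}$. Since $\Sigma^{-1}d=e_j$ and $\Sigma_{jj}=1$,
$$
\frac{\varphi_\Sigma(X')\varphi(V')}{\varphi_\Sigma(X)\varphi(V)}=\exp\Big(-t\,\bar\nu^T(X_j+aV)-\frac{t^2(1+a^2)}{2}\Big).
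$$
On $\mathcal R$ we have $\log\rho\ge(\rho-1)-(\rho-1)^2$ and $n(\rho-1)^2\le4t^2$. Hence the product of this ratio and the Jacobian is at least $\exp(-tN_2-5t^2)$.

Let $P(t)=Q(X+t\bar\nu d^T)$. Summed over the cells, the image of $\mathcal R$ has mass at most one under (8). Therefore
$$
\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal R}\,e^{-tN_2-5t^2}\,\frac{P(t)^2}{P(0)^2}\Big]\le1. \tag{9}
$$
Since $P$ has degree at most two, $P(0)=3P(t)-3P(2t)+P(3t)$, and so $P(0)^2\le19\sum_{i=1}^3P(it)^2$. On $\{N_2>16t_0\}$, the exponent in (9) is at least $3t_0^2$ for each of $t=-t_0,-2t_0,-3t_0$. Adding these three inequalities gives $\mathbb Q(\mathcal R\cap\{N_2>16t_0\})\le57e^{-3t_0^2}$. The other tail is treated in the same way, with positive $t$. $\square$

The last lemma of this section is deterministic. It shows that the two statistics control the quantity of interest.

**Lemma 5.4.** *Let $(X,V)$ be regular. Consider a primal-dual solution in a cell with $Q(X)\neq0$, and assume that*
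$$
|\xi|_2+|\zeta|_2+|\theta|\le r,\qquad\lambda\lesssim r,\qquad|w|_1\le2m,\qquad|\Delta|_1\lesssim mr,\qquad|\Delta|_2\lesssim\delta. \tag{10}
$$
*Put $D_1=e_j^T(\Psi-\Sigma)\Delta$. If $S=\varnothing$, then $|D_1|\lesssim\delta r$. If $S\ne\varnothing$, then $\mathcal R$ holds and, for every $M\ge1$,*
$$
\max(|N_1|,|N_2|)\le M\sqrt{\log p}\quad\Longrightarrow\quad|D_1|\lesssim M\delta r.
$$

**Proof.** If $S=\varnothing$, then $\Delta=-\beta^{(0)}$ and (R2) applies. From now on let $\ell=|S|\ge1$. By (10) and (R3),
$$
|X^TR/n|_\infty\lesssim r,\qquad|\Psi\Delta|_\infty\lesssim r,\qquad|X\Delta|_2\lesssim\delta\sqrt n,\qquad|R|_2\asymp\sqrt n. \tag{11}
$$

*Step 1: the size of the dual solution.* By (7), $|\Psi\omega-g|_\infty\le1/2$. Hence $|\Psi\omega|_\infty\le2$ and $\omega^T\Psi\omega\le2|\omega|_1\lesssim m$. By the Cauchy–Schwarz inequality and (4),
$$
\ell^2/4\le(g_S^T\Psi\omega)^2\lesssim(\ell+r^2\ell^2)\,\omega^T\Psi\omega.
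$$
Since $r^2m=\delta^2$ is small, we get $\ell\lesssim\omega^T\Psi\omega\lesssim m$.

As $Q(X)\ne0$, we have $|I|\le\ell+1$. So $\omega$ is $3\ell$-sparse, and all vectors in $\operatorname{span}(\Delta,\omega)$ are $O(m)$-sparse. By (R1),
$$
|f^T(\Psi-\Sigma)f'|\lesssim\delta|f|_\Sigma|f'|_\Sigma,\qquad f,f'\in\operatorname{span}(\Delta,\omega). \tag{12}
$$
In particular, $|\omega|_2^2\asymp\omega^T\Psi\omega\le2|\omega|_1\lesssim\sqrt\ell\,|\omega|_2$. We conclude that
$$
|\omega|_2^2\asymp|\nu|_2^2/n\asymp\ell,\qquad|\omega|_1\lesssim\ell\lesssim m. \tag{13}
$$
Since $|a|\le|\Delta|_\Sigma$ and $|b|\le|\omega|_\Sigma$, relations (10)–(13) imply $\mathcal R$.

*Step 2: the projections.* Write $z=X\Delta-\alpha_1R-\alpha_2\nu$. Hölder's inequality, with (10), (11) and (13), gives
$$
|R^TX\Delta|\lesssim n\delta^2,\qquad|\nu^TX\Delta|+|\nu^TR|\lesssim nr\ell.
$$
The equation $\nu^Tz=0$ now yields $|\alpha_2|\lesssim r(1+|\alpha_1|)$, and $R^Tz=0$ yields $|\alpha_1|\lesssim\delta^2+r\ell|\alpha_2|$. Thus
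$$
|\alpha_1|\lesssim\delta^2,\qquad|\alpha_2|\lesssim r. \tag{14}
$$

Next, let $\alpha_3=\Delta^T\Sigma\omega/|\omega|_\Sigma^2$ and $\widetilde\Delta=\Delta-\alpha_3\omega$. Using $\nu^Tz=0$ again, we find
$$
(\alpha_3-\alpha_2)|\omega|_\Sigma^2=-\Delta^T(\Psi-\Sigma)\omega+\alpha_1\frac{\nu^TR}{n}+\alpha_2\,\omega^T(\Psi-\Sigma)\omega.
$$
The last two terms are $O(\delta r\ell)$. For the first, write $\Delta=(\Delta+\beta^{(\ell)})-\beta^{(\ell)}$. Since $\beta$ is $\ell$-sparse, $|\beta^{(\ell)}|_2\le|\Delta|_2\lesssim\delta$, and $\Delta+\beta^{(\ell)}$ is $2\ell$-sparse with norm $O(\delta)$. Apply (R1) with $t=3\ell$ to the first part, and (R2) with $|\omega|_1\lesssim\ell$ to the second. Both contributions are $O(\delta r\ell)$. Hence
$$
|\alpha_3-\alpha_2|\lesssim\delta r. \tag{15}
$$

If $\widetilde\Delta\ne0$, consider the three vectors
$$
\frac{X\widetilde\Delta}{\sqrt n\,|\widetilde\Delta|_\Sigma},\qquad\frac{\nu}{|\nu|_2},\qquad\frac{R}{|R|_2}.
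$$
Their Gram matrix is the identity up to $O(\delta)$. For the first two vectors this follows from (12) and $\widetilde\Delta^T\Sigma\omega=0$. For the products with $R$, it follows from the bound $|R^TXf|\lesssim nr|f|_1\lesssim n\delta|f|_2$ for $O(m)$-sparse $f$. Now $|z|_2$ is the distance from $X\widetilde\Delta$ to $\operatorname{span}(R,\nu)$. Therefore
$$
\alpha_4:=\frac{|z|_2^2}{n|\widetilde\Delta|_\Sigma^2}=1+O(\delta). \tag{16}
$$
If $\widetilde\Delta=0$, then $z=0$, and we set $\alpha_4=1$. In both cases $z^TX\omega=0$ and $z^TX\widetilde\Delta=|z|_2^2$, so that
$$
\frac1nz^TX\Pi e_j=\alpha_4(\Sigma\widetilde\Delta)_j=\alpha_4(a-\alpha_3b). \tag{17}
$$

*Step 3: two equations.* Put $D_2=e_j^T(\Psi-\Sigma)\omega$. Then $(\Psi\Delta)_j=a+D_1$ and $(\Psi\omega)_j=b+D_2$. In particular,
$$
|a|\lesssim r+|D_1|,\qquad|b|\le2+|D_2|.
$$
The identity $z^TX_j=z^TXh+z^TX\Pi e_j$ together with (17), and the definition of $N_2$, give
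$$
\begin{aligned}
D_1&=\alpha_2D_2+(\alpha_4-1)a+(\alpha_2-\alpha_4\alpha_3)b+\alpha_1\frac{X_j^TR}{n}+\frac{|z|_2}{n}N_1,\\
D_2&=-a\,\frac{V^T\nu}{n}-\frac{|I|+2}{n}\,b+\frac{|\nu|_2}{n}N_2.
\end{aligned}
$$
We have $|z|_2\lesssim\delta\sqrt n$, $\ |\nu|_2\lesssim\sqrt{nm}$, $\ |V^T\nu|/n\lesssim mr=\delta^2/r$ and $(|I|+2)/n\lesssim\delta^2$. Insert these bounds and (14)–(16), and absorb the terms $\delta|D_1|$ and $\delta^2|D_2|$ in the left-hand sides. We obtain
$$
|D_1|\lesssim r|D_2|+M\delta r,\qquad|D_2|\lesssim\delta^2|D_1|/r+M\delta.
$$
Since $\delta$ is small, $|D_1|\lesssim M\delta r$. $\square$

## 6. Bounds on the Population Moments and on the Coordinatewise Error

**Theorem 6.1.** *Let Assumptions 1 and 2 hold, and let $A\ge1$. There are positive constants $c_0$ and $C$, depending only on $(K,q,A)$, with the following property. If $s$ and $m$ satisfy (3), then with probability at least $\mathbb P(\mathcal E)-1/p$, simultaneously for all $\widehat\beta\in\widehat{\mathcal B}$,*
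$$
\big|(\Psi-\Sigma)(\widehat\beta-\beta^*)\big|_\infty\le C\sigma_n\frac{\sqrt m\,\log p}{n}, \tag{18}
$$
$$
\big|\Sigma(\widehat\beta-\beta^*)\big|_\infty\le C\sigma_n\sqrt{\frac{\log p}{n}}, \tag{19}
$$
$$
|\widehat\beta_k-\beta_k^*|\le C\,|\Omega e_k|_1\,\sigma_n\sqrt{\frac{\log p}{n}},\qquad k=1,\dots,p. \tag{20}
$$

**Proof.** Dividing $Y$ by $\sigma_n$ rescales $\beta^*$ and $\widehat{\mathcal B}$ by the same factor. On $\mathcal G$, Lemma 4.3 therefore gives
$$
|\Psi(\widehat\beta-\beta^*)|_\infty\le L(\widehat\beta)+L(\beta^*)\lesssim\sigma_nr.
$$
So (18) implies (19), and (19) implies (20) by Hölder's inequality.

Fix $j$, and put $D(\beta)=e_j^T(\Psi-\Sigma)(\beta-\beta^*)$. Let $\mathcal F_j$ be the event that $\mathcal G$ holds and $|D(\widehat\beta)|>C_*\sigma_n\delta r$ for some $\widehat\beta\in\widehat{\mathcal B}$. This set of pairs $(X,U)$ is semialgebraic, hence measurable. By Lemma 4.1, it suffices to prove that $\mathbb P(\mathcal F_j)\le1/(2p^2)$ for a large constant $C_*$. We will show that, on $\mathcal F_j$, the solution of (6) violates the same kind of bound with probability at least a fixed negative power of $p$.

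*Step 1: coupling with Gaussian errors.* Write $X=[G_1,G_2]\Gamma$, where $\Gamma^T\Gamma=\Sigma$, the matrix $[G_1,G_2]$ is standard Gaussian, and $G_1=XB$. By Assumption 2, $G_2$ is independent of $H=[G_1,U]$. We condition on $H$ and rescale so that $\sigma_n=1$. The rescaled $\beta^*$ is then deterministic.

We may assume that $H^TH/n$ is the identity up to $O(r)$, since otherwise $\mathcal G$ fails. Write $H=ZW$, where $Z$ has $q+1$ orthonormal columns and $W$ is upper triangular with positive diagonal. Then $W$ equals $\sqrt n$ times the identity, up to $O(\sqrt{\log p})$. The event $\mathcal F_j$ depends only on the Gram matrix of $[X,U]$, and the law of $G_2$ is invariant under rotations of $\mathbb R^n$. Without changing the conditional probability of $\mathcal F_j$, we may thus take $Z$ to be uniformly distributed and independent of $G_2$.

Let $W'$ be an independent upper triangular matrix with independent entries. Those above the diagonal are standard Gaussian, and $W'_{ii}$ has the chi distribution with $n-i+1$ degrees of freedom. By the Bartlett decomposition, $[G_1',V]=ZW'$ is a standard Gaussian matrix. Put $X'=[G_1',G_2]\Gamma$, and let $\pi$ be uniform on $\mathcal P$ and independent of everything else. Then $(X',V,\pi)$ has law $\mathbb Q$, and $(W',\pi)$ is independent of $(X,U)$.

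Each of these chi densities has its mode at $\sqrt n+O(1)$, where it is bounded below by a constant. Its logarithm has second derivative at least $-5$ on $[\sqrt n/2,\infty)$. Hence the density of $W'$ is at least $p^{-C}$ in the unit ball around $W$.

Now fix $(X,U)\in\mathcal F_j$ and a corresponding $\widehat\beta$. Let $\tau\le m$ be as in Lemma 4.3, and put $\widehat\lambda=L(\widehat\beta)\lesssim r$ and $\eta=p^{-4}$. Consider the conditions
$$
\|W'-W\|\le\frac{\varepsilon}{\sqrt K},\qquad|\xi|_2,|\zeta|_2\le2\varepsilon,\qquad|\mu-\tau+\widehat\lambda|\le\varepsilon,\qquad\theta\operatorname{sign}D(\widehat\beta)\in[\eta,2\eta]. \tag{21}
$$
The set $\mathcal P$ is wide in only four directions, each of polynomial length. So the pair $(W',\pi)$ satisfies (21) with probability at least $p^{-C_1}$, where $C_1$ depends only on $(K,q,A)$.

*Step 2: comparison of the two programs.* Assume (21). Then $\|X'-X\|\le\varepsilon$ and $|V-U|_2\le\varepsilon$. With $\Psi'=X'^TX'/n$, the bound $\|X\|^2\le2np$ gives $\|\Psi'-\Psi\|\le r$. Thus $(X',V)$ is regular, with a larger constant. Put
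$$
L'(\beta)=\Big|\frac1nX'^T(V-X'\Delta)+\zeta\Big|_\infty,\qquad D'(\beta)=e_j^T(\Psi'-\Sigma)\Delta,
$$
where $\Delta=\beta-\beta^*$. The columns of $X$ and $X'$, and the vectors $U$ and $V$, have norm $O(\sqrt n)$. Hence, for all $\beta$,
$$
|L'(\beta)-L(\beta)|+|D'(\beta)-D(\beta)|\lesssim\varepsilon(1+|\Delta|_1),\qquad|D(\beta)|+|D'(\beta)|\lesssim|\Delta|_1. \tag{22}
$$
Up to an additive constant, the objective of (6) for the data $(X',V)$ is
$$
|\beta|_1+\tau\lambda+\tfrac12(\lambda-\widehat\lambda)^2-\theta D'(\beta)+\xi^T\Delta+(\mu-\tau+\widehat\lambda)\lambda.
$$
It is coercive, so (6) has a solution $(\beta,\lambda)$. Compare this solution with the feasible point $(\widehat\beta,L'(\widehat\beta))$. We use (22), together with $\lambda\ge L'(\beta)$, $\tau\le n$, $|\widehat\beta-\beta^*|_1\le n$ and $\varepsilon\lambda\le C\varepsilon+(\lambda-\widehat\lambda)^2/4$. This gives
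$$
\big[F_\tau(\beta)-F_\tau(\widehat\beta)\big]+\tfrac14(\lambda-\widehat\lambda)^2\le\theta\big(D'(\beta)-D(\widehat\beta)\big)+C\varepsilon n\,(n+|\Delta|_1). \tag{23}
$$
Both terms on the left are non-negative. The right-hand side is at most $C\eta(n+|\Delta|_1)\le Cr^6(1+|\Delta|_1)$, because $r^2\ge1/p$. Consequently,
$$
|\lambda-\widehat\lambda|\lesssim r^3(1+|\Delta|_1),\qquad|\beta|_1\le F_\tau(\beta^*)+Cr^6(1+|\Delta|_1).
$$
Also $|\Psi'\Delta|_\infty\le\lambda+O(r)$ and $F_\tau(\beta^*)\le|\beta^*|_1+O(mr)$. Lemma 4.3(i), applied to $(X',V)$, gives $|\Delta|_1\lesssim mr$ and $|\Delta|_2\lesssim\delta$. It follows that $\lambda\lesssim r$ and, by (7), that $|w|_1=\mu+\lambda\le2m$. So (10) holds.

Finally, the right-hand side of (23) is non-negative. By the choice of the sign of $\theta$,
$$
|D'(\beta)|\ge|D(\widehat\beta)|-C\varepsilon n^2/\eta>(C_*-1)\,\delta r. \tag{24}
$$

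*Step 3: conclusion.* For $M\ge1$, let $\mathcal N$ be the event that, for the data $(X',V,\pi)$, either $|N_1|>M\sqrt{\log p}$, or $\mathcal R$ holds and $|N_2|>M\sqrt{\log p}$. We include in $\mathcal N$ the null event excluded in Lemma 5.1. Take $C_*$ to be a large enough multiple of $M$. By (24) and Lemma 5.4, for $(X,U)\in\mathcal F_j$ the conditions (21) imply $\mathcal N$. Fubini's theorem and Lemmas 5.2 and 5.3 now give
$$
p^{-C_1}\,\mathbb P(\mathcal F_j\mid H)\le\mathbb Q(\mathcal N)\lesssim p^{-M^2/4}+p^{-3M^2/256}.
$$
Choose $M$, depending only on $(K,q,A)$, so that this yields $\mathbb P(\mathcal F_j\mid H)\le1/(2p^2)$. Lemma 5.3 was applied with $t_0=M\sqrt{\log p}/16$, which is at most $\sqrt n/12$ once $c_0$ is small. Integrating over $H$ completes the proof. $\square$

The bound (18) controls the remainder in the debiasing method of Zhang and Zhang (2014) and van de Geer, Bühlmann, Ritov and Dezeure (2014).

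**Corollary 6.2.** *Consider a sequence of models with $n\to\infty$ that satisfy the conditions of Theorem 6.1, with $K$ and $A$ fixed and $U$ independent of $X$. Let $\widehat\beta\in\widehat{\mathcal B}$ with probability tending to one. Let $k$ be a deterministic index, and let $\widehat\Omega$ be any estimator of $\Omega$, possibly computed from the same data. Assume that*
$$
|\Omega e_k|_1^2\,\frac{m\log^2p}{n}\to0,\qquad|(\widehat\Omega-\Omega)e_k|_1\sqrt{\log p}\to0\ \text{ in probability}.
$$
*Then $\widetilde\beta_k=\widehat\beta_k+(\widehat\Omega e_k)^TX^T(Y-X\widehat\beta)/n$ satisfies*
$$
\frac{n\,(\widetilde\beta_k-\beta_k^*)}{\widehat\Omega_{kk}^{1/2}\,|Y-X\widehat\beta|_2}\longrightarrow N(0,1)\quad\text{in distribution.}
$$

**Proof.** With $\Delta=\widehat\beta-\beta^*$,
$$
\widetilde\beta_k-\beta^*_k=\frac1ne_k^T\Omega X^TU-e_k^T\Omega(\Psi-\Sigma)\Delta+\frac1n\big((\widehat\Omega-\Omega)e_k\big)^TX^T(Y-X\widehat\beta).
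$$
Given $U$, the first term is $N(0,\Omega_{kk}\sigma_n^2/n)$, and $1\le\Omega_{kk}\le K$. The other two terms are $o_P(\sigma_n/\sqrt n)$, by (18) and by $L(\widehat\beta)\lesssim\sigma_nr$. On $\mathcal G$ we also have $|X\Delta|_2^2\le n|\Delta|_1|\Psi\Delta|_\infty\lesssim\delta^2|U|_2^2$, and $\delta\to0$. Hence $|Y-X\widehat\beta|_2/|U|_2\to1$ and $\widehat\Omega_{kk}/\Omega_{kk}\to1$ in probability. $\square$

*Discussion of Theorem 6.1.*

1. We can take $m\asymp s$ for the Dantzig selector, and also for the Self-Tuned Dantzig estimator with $\tau\asymp s$. Then (18) improves (2) by the factor $\sqrt s$. This order is attained. Let $\Sigma$ be the identity, let $U$ be deterministic, and let $\beta^*$ have $s$ non-zero components equal to $\sigma_nr$. With probability tending to one, $L(\beta^*)\le2\sigma_nr$ and $L(0)\le4\sigma_nr$. The Dantzig selector at level $4\sigma_nr$ is then zero, and it belongs to $\widehat{\mathcal B}$ for $A=4$. Given $X\beta^*$, the coordinates of $(\Psi-\Sigma)\beta^*$ outside $J(\beta^*)$ are i.i.d. $N(0,|X\beta^*|_2^2/n^2)$. Their maximum is of order $\sigma_n\sqrt s\log p/n$.

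2. In case (b) of Definition 3.1, the error lies in the cone that defines the sensitivity. So (19) gives
$$
|\widehat\beta-\beta^*|_\infty\le\frac{C\sigma_nr}{\kappa_{\infty,J(\beta^*)}(\Sigma)}.
$$
By Proposition 4.2, the corresponding bound with the sample sensitivity can be larger by a factor of order $s/\sqrt n$. Neither this bound nor (20) needs a coherence or irrepresentable condition, or a lower bound on the non-zero coefficients.

3. The result is pivotal, in the sense that the errors enter only through $\sigma_n$, $q$ and $\mathcal E$. For example, let $u_i=\phi_i(B^Tx_i)\epsilon_i$, where the $\phi_i$ are arbitrary positive measurable functions and the $\epsilon_i$ are independent, symmetric, non-zero and independent of $X$. For independent symmetric variables $\eta_i$, the inequality of Efron (1969) states that $\mathbb P\big(|\sum_i\eta_i|>t(\sum_i\eta_i^2)^{1/2}\big)\le2e^{-t^2/2}$. Apply it to $\eta_i=(B^Tx_i)_lu_i$ with $t=A/2$, and bound $\max_i|(B^Tx_i)_l|$ by $2\sqrt{\log p}$. This gives $\mathbb P(\mathcal E^c)\le q(2e^{-A^2/8}+1/p)$, with no moment condition.

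4. The bounds (19) and (20) do not involve $m$. Overestimating the sparsity within the range (3) therefore costs nothing in these bounds, whereas the $\ell_1$ bound of Gautier and Tsybakov (2013) deteriorates with the assumed sparsity. For instance, $\tau=m=n/(\log p\,\log\log p)$ depends only on $n$ and $p$. For large $n$, this single linear program satisfies (19) and (20) whenever $s\le\tau/(32K(A+1))$.

5. The theorem does not replace the bounds of Gautier and Tsybakov (2013), which hold for general designs, allow more general dependence between errors and regressors, and have explicit constants. Our proof uses the Gaussian law of the design in an essential way, and it treats only the identity normalization. It covers their data-driven value of $c$ only when $c/r$ lies in the range of Definition 3.1, and it says nothing about $\tau>c_0n/\log p$.

## References

Azaïs, J.-M. and Wschebor, M. (2009) *Level Sets and Extrema of Random Processes and Fields.* Wiley.

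Bellec, P. C. and Zhang, C.-H. (2022) De-biasing the Lasso with Degrees-of-Freedom Adjustment. *Bernoulli*, **28**, 713–743.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009) Simultaneous Analysis of Lasso and Dantzig Selector. *The Annals of Statistics*, **37**, 1705–1732.

Candès, E. and Tao, T. (2007) The Dantzig Selector: Statistical Estimation when $p$ is Much Larger than $n$. *The Annals of Statistics*, **35**, 2313–2351.

Chaudhuri, K., Monteleoni, C. and Sarwate, A. D. (2011) Differentially Private Empirical Risk Minimization. *Journal of Machine Learning Research*, **12**, 1069–1109.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026) Separating Oblivious and Adaptive Models of Variable Selection. Preprint, arXiv:2602.16568.

Davidson, K. R. and Szarek, S. J. (2001) Local Operator Theory, Random Matrices and Banach Spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

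Efron, B. (1969) Student's t-test under Symmetry Conditions. *Journal of the American Statistical Association*, **64**, 1278–1302.

Gai, Y., Zhu, L. and Lin, L. (2013) Model Selection Consistency of Dantzig Selector. *Statistica Sinica*, **23**, 615–634.

Gautier, E. and Tsybakov, A. B. (2011) High-dimensional Instrumental Variables Regression and Confidence Sets. Preprint, arXiv:1105.2454v1.

Gautier, E. and Tsybakov, A. B. (2013) Pivotal Estimation in High-dimensional Regression via Linear Programming. Preprint, arXiv.

Javanmard, A. and Montanari, A. (2018) Debiasing the Lasso: Optimal Sample Size for Gaussian Designs. *The Annals of Statistics*, **46**, 2593–2622.

Juditsky, A. and Nemirovski, A. (2011) Accuracy Guarantees for $\ell_1$-Recovery. *IEEE Transactions on Information Theory*, **57**, 7818–7839.

Juditsky, A. and Nemirovski, A. (2026) Recovering Linear Images of Sparse Signals from Indirect Observations. Preprint, arXiv:2609.06182.

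Lounici, K. (2008) Sup-norm Convergence Rate and Sign Concentration Property of Lasso and Dantzig Estimators. *Electronic Journal of Statistics*, **2**, 90–102.

Neykov, M., Ning, Y., Liu, J. S. and Liu, H. (2018) A Unified Theory of Confidence Regions and Testing for High-Dimensional Estimating Equations. *Statistical Science*, **33**, 427–443.

Spielman, D. A. and Teng, S.-H. (2004) Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time. *Journal of the ACM*, **51**, 385–463.

Tian Harris, X., Panigrahi, S., Markovic, J., Bi, N. and Taylor, J. (2016) Selective Sampling after Solving a Convex Problem. Preprint, arXiv:1609.05609.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014) On Asymptotically Optimal Confidence Regions and Tests for High-Dimensional Models. *The Annals of Statistics*, **42**, 1166–1202.

Ye, F. and Zhang, C.-H. (2010) Rate Minimaxity of the Lasso and Dantzig Selector for the $\ell_q$ Loss in $\ell_r$ Balls. *Journal of Machine Learning Research*, **11**, 3519–3540.

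Zhang, C.-H. and Zhang, S. S. (2014) Confidence Intervals for Low Dimensional Parameters in High Dimensional Linear Models. *Journal of the Royal Statistical Society, Series B*, **76**, 217–242.
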